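# Limit Laws of Discovery Times and Domains of Attraction on Countable Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Domains of attraction on countable alphabets have been defined through entropic moments, but without attracting laws. This paper gives a counterpart on alphabets of the Fisher–Tippett–Gnedenko theorem. Let $\nu_j$ be the number of iid observations needed to see $j$ distinct letters under a fixed distribution $p_1\ge p_2\ge\cdots>0$. With no regularity condition, it is shown that the non-degenerate limit laws of $(\nu_j-a_j)/b_j$, as $j\to\infty$ through all integers, form up to type a single family $G_q$, $0\le q\le1$. The law is exponential for $q=0$, normal for $q=1$, and given by an explicit construction in between. The domain of each law is described by a necessary and sufficient condition on the entropic moments, which for $q<1$ is equivalent to $p_{k+1}/p_k\to q$. The limit laws of the product of $\nu_j$ and the missing probability are also classified. As an application, Turing's formula is shown to be asymptotically normal throughout the normal domain. For $0<q<1$, asymptotically exact confidence intervals for the missing probability are obtained when sampling stops at the $j^{\text{th}}$ discovery.

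**Keywords:** entropic moments, domains of attraction, extremal types theorem, discovery times, Turing's formula.

**2000 Mathematics Subject Classification:** 60F05, 60G70, 62G32.

## 1. INTRODUCTION

A domain of attraction is ordinarily the set of distributions that lead to a given limit law. For maxima of real observations, the possible laws and their domains go back to Fisher and Tippett [5] and Gnedenko [7]. A sample from an alphabet has no maximum, and domains on alphabets have so far been defined by a tail index alone. The goal of this article is to find limit laws on alphabets and to determine their domains.

Throughout, $\mathscr X=\{\ell_k;k\ge1\}$ is a countably infinite alphabet, $\mathbf p=\{p_k;k\ge1\}$ is a fixed distribution on it with $p_1\ge p_2\ge\cdots>0$, and $X_1,X_2,\dots$ are independent and identically distributed (iid) under $\mathbf p$. Among the first $n$ observations, let $K_n$ be the number of distinct letters and $N_r$ the number of letters seen exactly $r$ times. Let $\pi_0=\pi_0(n)$ be the total probability of the letters not seen. This missing probability is commonly estimated by Turing's formula $T_n=N_1/n$, see [9]. Its mean is an entropic moment. Write

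$$\zeta_v=\sum_{k\ge1}p_k(1-p_k)^v,\qquad \tau_n=n\zeta_n,\qquad V_n=\sum_{v=n}^{2n-1}\zeta_v. \tag{1}$$

Zhang [17] proposed that a letter not seen before be regarded as an extreme value, and sorted distributions by the behavior of $\tau_n$. For thin tails $\tau_n$ stays bounded, while the distributions with $\tau_n\to\infty$ form the Turing–Good family. Molchanov, Zhang and Zheng [13] found the rate of $\tau_n$ under five regularity conditions and applied it to the normality of Turing's formula. For geometric distributions, both papers show that $\tau_n$ keeps oscillating on the scale of $\log n$. This seems to leave no room for limit laws under thin tails.

The obstacle disappears when the sample is indexed by the number of discoveries. Let

$$\nu_j=\min\{n:K_n=j\},\qquad R_j=\pi_0(\nu_j) \tag{2}$$

be the time of the $j^{\text{th}}$ discovery and the probability still missing at that time. The main result is that the non-degenerate limit laws of $(\nu_j-a_j)/b_j$, along the full sequence $j\to\infty$, are up to type exactly the following.

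| Limit law | Necessary and sufficient condition | Equivalent condition |
|---|---|---|
| $G_0$, exponential | $\limsup\tau_n=1/e$ | $p_{k+1}/p_k\to0$ |
| $G_q$, $0<q<1$ | $\sum_{n\le v<n/q}\zeta_v\to1$ | $p_{k+1}/p_k\to q$ |
| $G_1$, normal | $\tau_n\to\infty$ and $(\zeta_n-\zeta_{n+1})\sqrt{V_n}=o(\zeta_n^2)$ | |

A second classification concerns $\nu_jR_j$, the random version of the tail index. It has the same domains for $q<1$, and its remaining domain is exactly the Turing–Good family.

Several earlier results are close to these. Limit laws of the collector's waiting time are classical for finite alphabets of growing size, see Baum and Billingsley [1] and Rosén [15]. For a fixed infinite alphabet, Karlin [12] and Dutko [4] established the normality of $K_n$, and Gnedin, Hansen and Pitman [8] gave the first-order growth of $\nu_j$ under regular variation. Inverting a normal law for $K_n$ is a standard device, used for instance in [6]. The oscillating law of $K_n$ in geometric samples is studied in [10]. Bogachev, Gnedin and Yakubovich [2] proved that $\operatorname{Var}K_n$ has a finite limit if and only if $p_{k+m}/p_k\to1/2$ for some integer $m\ge1$. Their Laplace representation of the variance is adapted in Lemma 6 below.

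These works do not classify the limit laws of $\nu_j$, and the main difficulty lies in the converse statements. It has to be shown that the convergence of one sequence of one-dimensional laws, with unknown norming constants, forces regularity on $\mathbf p$. For thin tails this is done by comparing the far left tails of two consecutive discovery times.

The main results are in Section 2, and examples are in Section 3. Section 4 treats Turing's formula. The longer proofs are in Section 5.

## 2. ASYMPTOTIC ANALYSIS OF DISCOVERY TIMES

### 2.1. The Limit Laws

For an integer $D\ge1$, let $\mathscr L_D$ be the set of non-increasing sequences $\lambda=\{\lambda_l;l\in\mathbb Z\}$ in $[0,\infty]$ such that $\lambda_0=1$ and $\lambda_{l+D}\le\lambda_l/2$ for all $l$. Its elements are called configurations. The set is compact under coordinatewise convergence.

Let $E_l,E_l'$ be iid standard exponential variables, and regard

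$$\xi_l=E_l/\lambda_l,\qquad \xi_l'=(E_l+E_l')/\lambda_l$$

as the times of the first two appearances of letter $l$. By the Borel–Cantelli lemma, almost surely and uniformly over $\mathscr L_D$, both times tend to $\infty$ as $l\to\infty$ and to $0$ as $l\to-\infty$. Hence

$$K^\lambda(t)=\sum_{l\ge1}1[\xi_l\le t]-\sum_{l\le0}1[\xi_l>t],\qquad t>0, \tag{3}$$

is finite and increases by unit jumps. It is negative for small $t$ and non-negative for large $t$. Define

$$W^\lambda=\inf\{t:K^\lambda(t)\ge0\},\quad R^\lambda=\sum_l\lambda_l1[\xi_l>W^\lambda],\quad N^\lambda=\sum_l1[\xi_l\le W^\lambda<\xi_l']. \tag{4}$$

The variable $W^\lambda$ equals one of the $\xi_l$ with $0<\lambda_l<\infty$, so its law has no atoms. The left endpoint of this law is $0$, since $\mathrm P(W^\lambda\le t)\ge\prod_{l\le0}(1-e^{-\lambda_lt})>0$.

For $0\le q<1$, the superscript $q$ stands for the configuration $\lambda_l=q^l$, where $0^0=1$ and $0^l=\infty$ for $l<0$. Let $G_q$ and $H_q$ be the distribution functions of $W^q$ and $W^qR^q$. Then $G_0$ is standard exponential and $H_0$ is the point mass at $0$. For $0<q<1$, $G_q(t)$ is the sum of the coefficients of the non-negative powers of $z$ in

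$$\prod_{l\ge1}\Big[e^{-q^lt}+z\big(1-e^{-q^lt}\big)\Big]\prod_{l\le0}\Big[1-e^{-q^lt}+z^{-1}e^{-q^lt}\Big].$$

Finally, let $G_1$ be the standard normal distribution function.

A sequence $Y_j$ is said to have *limit type* $G$ if $G$ is non-degenerate and $(Y_j-a_j)/b_j\xrightarrow{L}G$ for some real $a_j$ and $b_j>0$. By the convergence of types theorem, $G$ is unique up to location and scale. The *domain of attraction* $\mathscr D_q$ is the set of $\mathbf p$ under which $\nu_j$ has limit type $G_q$.

### 2.2. Poissonization

Let the observations arrive at the jump times $\Gamma_1<\Gamma_2<\cdots$ of an independent Poisson process of rate one. The letters then appear according to independent Poisson processes with rates $p_k$. Let $K(t)$ and $\pi(t)$ be the number of letters seen and the probability missing at time $t$, and let $W_j=\Gamma_{\nu_j}$. Then $R_j=\pi(W_j)$, and $W_j/\nu_j\to1$ almost surely. Put

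$$\Phi(t)=\mathrm E\,K(t)=\sum_k(1-e^{-tp_k}),\qquad \zeta(t)=\Phi'(t),\qquad A(t)=-\Phi''(t),$$

$$V(t)=\operatorname{Var}K(t)=\Phi(2t)-\Phi(t),\qquad S_r(t)=\sum_k(tp_k)^re^{-tp_k},$$

$$b(t)=\frac{\sqrt{V(t)}}{\zeta(t)},\qquad \eta(t)=\frac{A(t)\sqrt{V(t)}}{\zeta(t)^2}=\frac{S_2(t)\sqrt{V(t)}}{S_1(t)^2}.$$

The following facts are standard, compare [2].

**Lemma 1.** (a) *The functions $\zeta$ and $A$ are decreasing and log-convex, and $S_1(t)/t$ and $V(t)/t$ are decreasing. With constants $C_r$ depending only on $r\ge1$,*

$$\tfrac12S_1(2t)\le V(t)\le S_1(t),\qquad |V(u)-V(t)|\le|\Phi(u)-\Phi(t)|,\qquad S_r(t)\le C_rS_1(t/2).$$

(b) *As $t\to\infty$, with $n=\lfloor t\rfloor$, each of the following tends to zero:*

$$\Phi(t)-\sum_{v=0}^{n-1}\zeta_v,\qquad V(t)-V_n,\qquad S_1(t)-\tau_n,\qquad S_2(t)-n^2(\zeta_n-\zeta_{n+1}).$$

*Proof.* Both $\zeta$ and $A$ are positive mixtures of decreasing exponentials. The rest of (a) follows from $S_1(t)=t\zeta(t)$, $V(t)=t\int_1^2\zeta(tv)\,dv$, $|V'(t)|=|2\zeta(2t)-\zeta(t)|\le\zeta(t)$, and the boundedness of $x^{r-1}e^{-x/2}$.

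By dominated convergence, $S_r(t)=o(t)$ for $r\ge1$. Hence $\Phi'$ and $S_r'=(rS_r-S_{r+1})/t$ tend to zero, and it suffices to prove (b) for $t=n$. Since $0\le e^{-np}-(1-p)^n\le np^2e^{-np}$, replacing $e^{-np_k}$ by $(1-p_k)^n$ changes $S_r(n)$ by at most $S_{r+2}(n)/n$. It changes $\Phi(n)$ by at most $S_2(n)/n$. □

In particular, $\tau_n$ is bounded, or tends to infinity, exactly when $S_1(t)$ does, and exactly when $V(t)$ does. The condition

$$\tau_n\to\infty\quad\text{and}\quad\frac{(\zeta_n-\zeta_{n+1})\sqrt{V_n}}{\zeta_n^2}\to0 \tag{5}$$

is equivalent to $S_1(t)\to\infty$ and $\eta(t)\to0$.

### 2.3. Main Results

The six propositions below are proved in Section 5.

**Proposition 1.** *For every $\mathbf p$, $\sup_t|\mathrm P(\nu_j\le t)-\mathrm P(W_j\le t)|\to0$ as $j\to\infty$.*

Thus $\nu_j$ and $W_j$ have the same limit laws under any normalization.

**Proposition 2.** *If $\tau_n$ is unbounded, there is a subsequence along which $W_j$ has limit type $G_1$ and $W_jR_j\to\infty$ in probability.*

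**Proposition 3.** (a) *$W_j$ has limit type $G_1$ if and only if (5) holds. In that case one may take*

$$a_j=\min\Big\{n:\sum_{v=0}^{n-1}\zeta_v\ge j\Big\},\qquad b_j=\sqrt{V_{a_j}}\big/\zeta_{a_j}. \tag{6}$$

(b) *$W_jR_j\to\infty$ in probability if and only if $\tau_n\to\infty$.*

**Proposition 4.** *If $p_{k+1}/p_k\to q\in[0,1)$, then $\tau_n$ is bounded and, with $N_1$ evaluated at $n=\nu_j$,*

$$(p_jW_j,\ R_j/p_j,\ N_1)\xrightarrow{L}(W^q,R^q,N^q).$$

**Proposition 5.** (a) *Let $\tau_n$ be bounded. If $W_j$ has a limit type, or if $W_jR_j$ converges in law on $[0,\infty]$, then $p_{k+1}/p_k$ converges to some $q\in[0,1)$.*

(b) *For $0<q<1$,*

$$\log G_q(t)\sim-\frac{(\log t)^2}{2\log(1/q)},\qquad t\downarrow0. \tag{7}$$

**Proposition 6.** *One has $p_{k+1}/p_k\to0$ if and only if $\limsup\tau_n=1/e$. For $0<q<1$, one has $p_{k+1}/p_k\to q$ if and only if $\sum_{n\le v<n/q}\zeta_v\to1$.*

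These propositions give the three main theorems. They assume nothing about $\mathbf p$ beyond $p_1\ge p_2\ge\cdots>0$.

**Theorem 1** (limit laws). *If $\nu_j$ has a limit type, then it is the type of $G_q$ for exactly one $q\in[0,1]$.*

**Theorem 2** (domains of attraction).

(i) *$\mathbf p\in\mathscr D_0\iff p_{k+1}/p_k\to0\iff\limsup\tau_n=1/e$.*

(ii) *For $0<q<1$, $\ \mathbf p\in\mathscr D_q\iff p_{k+1}/p_k\to q\iff\sum_{n\le v<n/q}\zeta_v\to1$.*

(iii) *$\mathbf p\in\mathscr D_1$ if and only if (5) holds.*

*In cases* (i) *and* (ii), *$p_j\nu_j\xrightarrow{L}G_q$. In case* (iii), *the norming constants are given by (6).*

*Proof of Theorems 1 and 2.* The laws $G_q$ are of distinct types. Indeed, only $G_1$ has support unbounded below. The others have left endpoint $0$, so two of them could be of the same type only by a change of scale. This is excluded by (7) and by $\log G_0(t)\sim\log t$.

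By Proposition 1, $\nu_j$ may be replaced by $W_j$. Suppose it has a limit type. If $\tau_n$ is unbounded, the type is normal by Proposition 2 and convergence of types. If $\tau_n$ is bounded, then $p_{k+1}/p_k\to q<1$ by Proposition 5, and the type is $G_q$ by Proposition 4. This proves Theorem 1 and the necessity of the ratio conditions. Their sufficiency is Proposition 4. The remaining statements are Propositions 6 and 3(a). □

**Theorem 3** (missing probability). *The following are equivalent.*

(a) *$\nu_jR_j$ converges in law on $[0,\infty]$.*

(b) *$\nu_j/\nu_{j+1}$ converges in law.*

(c) *Either $p_{k+1}/p_k\to q$ for some $q\in[0,1)$, or $\tau_n\to\infty$.*

*In the first case of* (c), *$\nu_jR_j\xrightarrow{L}H_q$. In the second, $\nu_jR_j\to\infty$ in probability.*

*Proof.* Since $W_j/\nu_j\to1$, it suffices to treat $W_j$. Propositions 4 and 3(b) show that (c) implies (a), with the stated limits. Assume (a). If $\tau_n$ is bounded, Proposition 5 gives (c). Otherwise the limit is the point mass at $\infty$ by Proposition 2, and $\tau_n\to\infty$ by Proposition 3(b).

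Given the past, $W_{j+1}-W_j$ is exponential with rate $R_j$. Thus $W_j/W_{j+1}$ has the law of $W_jR_j/(W_jR_j+E)$, with $E$ an independent standard exponential variable. The map from the law of $\Theta$ on $[0,\infty]$ to the law of $\Theta/(\Theta+E)$ is continuous. It is also one-to-one, because the image determines $\mathrm E\,e^{-x\Theta}$ for all $x>0$. By compactness, (a) and (b) are equivalent. □

For $\mathbf p\in\mathscr D_q$ with $q<1$, Theorem 2 and the continuity of $G_q$ also give

$$\sup_{j\ge1}\big|\mathrm P(K_n\ge j)-G_q(np_j)\big|\to0,\qquad n\to\infty.$$

The oscillation of the law of $K_n$ therefore comes from evaluating one fixed law on the moving grid $\{np_j\}$.

## 3. CLASSES OF DISTRIBUTIONS

### 3.1. Monotone Ratios

**Proposition 7.** *If $p_{k+1}/p_k$ is eventually monotone, with limit $q\in[0,1]$, then $\mathbf p\in\mathscr D_q$.*

*Proof.* Only $q=1$ needs proof. In this case the ratios are non-decreasing from some index $k_0$ on. For large $t$, let $k$ be the first index with $tp_k\le1$, and let $\rho=p_k/p_{k-1}$. Then $\rho<1$, and $\rho\to1$ as $t\to\infty$.

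For $m\ge0$ one has $\rho^{m+1}\le tp_{k+m}\le1$, so

$$S_1(t)\ge\frac{\rho}{e(1-\rho)}\to\infty.$$

For $0\le m<k-k_0$ one has $tp_{k-1-m}\ge\rho^{-m}$. Since $x^2e^{-x}\le C/x$, it follows that

$$S_2(t)\le S_1(t)+\frac{C}{1-\rho}+o(1)=\mathcal O(S_1(t)).$$

Hence $\eta\le S_2/S_1^{3/2}\to0$. □

Condition (A3) of [13] makes the ratios increase to $1$. So the power-decaying, super power-decaying, sub-exponential and near-exponential classes of that paper all belong to $\mathscr D_1$. So does $p_k\propto(k\log^2k)^{-1}$, which falls outside its conditions. Tails $p_k\propto k^\gamma q^k$ with $0<q<1$, including geometric and negative binomial tails, belong to $\mathscr D_q$. Poisson tails belong to $\mathscr D_0$. In particular, every domain is non-empty.

### 3.2. Irregular Distributions

**Example 1.** For each $i\ge1$, take $i$ letters of probability $c2^{-i}$. Then $S_1(t)\asymp\log t$, and $S_2=\mathcal O(S_1)$ by Lemma 1. So $\mathbf p\in\mathscr D_1$, although $p_{k+1}/p_k$ has no limit.

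**Example 2.** Let $p_{k+1}/p_k$ alternate between two different values in $(0,1)$. Then $\tau_n$ is bounded and the ratios have no limit, so $\nu_j$ has no limit type.

**Example 3.** The domain $\mathscr D_1$ is strictly smaller than the Turing–Good family. Let $m_i=2^{3^i}$. For each $i\ge1$, take $m_i$ letters of probability $m_i^{-2}$, and add further letters with probabilities $ce^{-\sqrt k}$, $k\ge1$.

The added letters contribute an amount of order $\log t$ to $S_1(t)$ and to $V(t)$, see [13, Theorem 1]. Hence $\tau_n\to\infty$. At $t_i=m_i^2\log m_i$, the $i^{\text{th}}$ block contributes $\log m_i$ to $S_1$ and $(\log m_i)^2$ to $S_2$. The other blocks contribute $o(1)$ to $S_1$. Therefore $\eta(t_i)\ge c'\sqrt{\log m_i}\to\infty$, and $\nu_j$ has no limit type.

## 4. APPLICATION TO TURING'S FORMULA

The following criterion is Theorem 1 of Zhang and Zhang [16], stated for a fixed distribution. Their variance contains a factor $1-\mathrm E N_1/n$, or its sample version, which tends to one in this case.

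**Proposition 8.** *Let $s_n^2=S_1(n)+S_2(n)$. Then*

$$\frac{n(T_n-\pi_0)}{\sqrt{\mathrm E N_1+2\,\mathrm E N_2}}\xrightarrow{L}N(0,1) \tag{8}$$

*if and only if $\mathrm EN_1+\mathrm EN_2\to\infty$ and, for every $\varepsilon>0$,*

$$s_n^{-2}\sum_k(np_k)^2e^{-np_k}1[np_k>\varepsilon s_n]\to0. \tag{9}$$

*In that case (8) also holds with $\sqrt{N_1+2N_2}$ as the denominator.*

**Theorem 4.** (a) *If $\mathbf p\in\mathscr D_1$, then (8) and its self-normalized version hold.*

(b) *Let $\mathbf p\in\mathscr D_q$ with $0<q<1$. Then (8) fails, and $T_{\nu_j}/R_j\xrightarrow{L}N^q/(W^qR^q)$. Moreover, with $\hat q_j=\nu_j^{-1/j}$ for $j\ge2$, and any $\alpha\in(0,1)$,*

$$\mathrm P\Big(\frac\alpha2\le H_{\hat q_j}(\nu_jR_j)\le1-\frac\alpha2\Big)\to1-\alpha. \tag{10}$$

*Proof.* (a) One has $\mathrm EN_1\ge\tau_n\to\infty$. Write $s^2=S_1(t)+S_2(t)$. The left side of (9) is at most $S_3/(\varepsilon s^3)$ at $t=n$, so it suffices to show that $S_3/s^3\to0$.

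If $\zeta(t/2)\le2\zeta(t)$, Lemma 1 gives $S_3(t)\le C_3S_1(t)\le C_3s^2$.

Otherwise choose $u\in(t/2,t)$ with $\zeta(u)=2\zeta(t)$, and let $\rho=-A'(t)/A(t)=S_3/(tS_2)$. By log-convexity, $A(v)\le A(u)e^{-\rho(v-u)}$ on $[u,t]$. Hence $\zeta(t)=\int_u^tA(v)\,dv\le A(u)/\rho$. Since $V(u)\ge V(t)/2$,

$$t\rho\le\frac{tA(u)}{\zeta(t)}=\frac{4\eta(u)S_1(t)}{\sqrt{V(u)}}\le4\sqrt2\,\eta(u)\frac{S_1(t)}{\sqrt{V(t)}}.$$

The Cauchy–Schwarz inequality and $x/(1-e^{-x})\le1+x$ give $S_1(t)^2\le V(t)s^2$. Therefore $S_3=t\rho S_2\le4\sqrt2\,\eta(u)s^3$. In both cases $S_3/s^3\to0$.

(b) Here $S_1$ and $S_2$ are bounded, hence so is $\mathrm EN_1+\mathrm EN_2$, and (8) fails. The limit of $T_{\nu_j}/R_j=N_1/(\nu_jR_j)$ follows from Proposition 4.

The variable $R^q$ takes countably many values, all positive, and $W^q$ has no atoms. So $H_q$ is continuous. By Lemma 4 below and Pólya's theorem, $H_q(x)$ is jointly continuous in $q\in(0,1)$ and $x$. Since $p_j\nu_j\xrightarrow{L}G_q$ and $p_j^{1/j}\to q$, one has $\hat q_j\to q$ in probability. Thus $H_{\hat q_j}(\nu_jR_j)$ converges in law to $H_q(W^qR^q)$, which is uniform on $(0,1)$. □

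Part (a) covers $p_k\propto\exp(-k/(\log k)^\beta)$ for all $\beta>0$, whereas [13] requires $\beta>2$. This particular case can also be checked directly from (9).

Part (b) concerns a range in which the normal and Poisson intervals have no asymptotic justification. For geometric distributions, the simulations in [3] show that their coverage does not approach the nominal level. Relation (10) gives an interval for $R_j$ that depends only on $j$ and $\nu_j$. It requires sampling to stop at a discovery, and it does not shrink in relative terms. Mossel and Ohannessian [14] estimate the missing probability consistently in the exact geometric family by using the numerical labels of the letters. The interval (10) uses no labels and needs only $p_{k+1}/p_k\to q\in(0,1)$.

## 5. APPENDICES

### 5.1. Proof of Proposition 1

Fix $t$. Let $I_k$ indicate that $\ell_k$ has been seen by time $t$, and put $v_k=\operatorname{Var}I_k$ and $P_k=\mathrm P(K(t)-I_k=j-1)$. The density of $W_j$ is

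$$g_j(t)=\sum_kp_ke^{-tp_k}P_k.$$

The covariance of $I_k$ with $1[K(t)\ge j]$ is $v_kP_k$. The $I_k$ are independent, so Bessel's inequality gives $\sum_kv_kP_k^2\le1$. By the Cauchy–Schwarz inequality and dominated convergence,

$$t\,g_j(t)^2\le\sum_kp_k\frac{tp_k}{e^{tp_k}-1}\to0,\qquad t\to\infty, \tag{11}$$

uniformly in $j$.

Let $n=\lfloor t\rfloor\ge1$ and $M\ge1$. The events $\{\nu_j\le t\}$ and $\{W_j\le\Gamma_n\}$ coincide, and $\mathrm P(|\Gamma_n-n|>M\sqrt n)\le M^{-2}$. Hence

$$|\mathrm P(\nu_j\le t)-\mathrm P(W_j\le t)|\le M^{-2}+\int_{n-M\sqrt n}^{n+M\sqrt n}g_j(u)\,du.$$

By (11), the integral tends to zero as $t\to\infty$, uniformly in $j$. For bounded $t$, both probabilities tend to zero as $j\to\infty$. Since $M$ is arbitrary, the proposition follows. □

### 5.2. Proof of Proposition 2

Since $K(u)$ is a sum of independent indicators, the Berry–Esseen theorem gives

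$$\mathrm P(W_j\le u)=\mathrm P(K(u)\ge j)=G_1\Big(\frac{\Phi(u)-j}{\sqrt{V(u)}}\Big)+\mathcal O\big(V(u)^{-1/2}\big). \tag{12}$$

In the next two lemmas, $t=t_m\to\infty$, and $j=j_m$ are integers such that $j-\Phi(t)$ is bounded.

**Lemma 2.** *If $V(t)\to\infty$ and $\varepsilon:=\sup_{t/2\le u\le t}\eta(u)\to0$, then $(W_j-t)/b(t)\xrightarrow{L}G_1$.*

*Proof.* Write $b=b(t)$ and fix $x>0$. By Lemma 1, $b/t\le V(t)^{-1/2}\to0$. For $u\in[t/2,t]$,

$$(1/\zeta)'(u)=\frac{\eta(u)}{\sqrt{V(u)}}\le\frac{\sqrt2\,\varepsilon}{\sqrt{V(t)}}.$$

Hence $0\le1-\zeta(t)/\zeta(u)\le\sqrt2\,\varepsilon x$ on $[t-xb,t]$. On $[t,t+xb]$, convexity gives

$$\zeta(t)\ge\zeta(u)\ge\zeta(t)-xbA(t)\ge\zeta(t)(1-\varepsilon x).$$

Thus, for every real $x$, $\Phi(t+xb)-\Phi(t)=(x+o(1))\sqrt{V(t)}$. Lemma 1 then gives $V(t+xb)\sim V(t)$, and (12) completes the proof. □

**Lemma 3.** *If $S_1(2t)\to\infty$, then $W_jR_j\to\infty$ in probability.*

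*Proof.* By Lemma 1, $V(t)\to\infty$. The variable $K(t/2)$ has mean $\Phi(t)-V(t/2)$ and variance $V(t/2)\ge V(t)/2$. With $u=3t/2$, the variable $K(u)$ has mean at least $\Phi(t)+V(t)/2$ and variance at most $3V(t)/2$. By Chebyshev's inequality, $u/3<W_j\le u$ with probability tending to one. On this event,

$$3W_jR_j\ge u\pi(u)\ge Y:=\sum_k\min(up_k,1)\,1[\ell_k\text{ is unseen at time }u].$$

Now $\operatorname{Var}Y\le\mathrm EY$, and

$$\mathrm EY\ge V(u)\ge\Phi(2t)-\Phi(u)\ge S_1(2t)/4\to\infty.$$

Hence $Y\to\infty$ in probability. □

Suppose now that $S_1$ is unbounded. Let $2t_m$ be a point at which $S_1$ attains its maximum $M_m$ over $[0,m]$. Then $M_m\to\infty$ and $t_m\to\infty$. For $u\in[t_m/2,t_m]$, Lemma 1 gives

$$S_1(u)\ge M_m/4,\qquad S_2(u)\le C_2M_m,\qquad V(u)\le M_m.$$

So $\eta(u)\le16C_2M_m^{-1/2}$ on this interval. Also $V(t_m)\ge M_m/2$. Lemmas 2 and 3 apply with $j_m=\lceil\Phi(t_m)\rceil$, which proves Proposition 2. □

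### 5.3. Proof of Proposition 3

Sufficiency in (a) follows from Lemma 2 with $t=a_j$, together with Lemma 1(b). Sufficiency in (b) follows from Lemma 3 with $t=\Phi^{-1}(j)$.

For necessity, the following consequence of Chebyshev's inequality is used. If $V(t)$ is bounded along a sequence $t\to\infty$, then there are $c>0$ and integers $i\to\infty$ such that, along that sequence,

$$\mathrm P(K(t)=i)\ge c. \tag{13}$$

*Necessity in* (b). Suppose $S_1(t)\le C$ along a sequence $t\to\infty$. Then (13) holds. On $\{K(t)=i\}$ one has $W_iR_i\le t\pi(t)$, and the mean of $t\pi(t)$ is $S_1(t)$. By Markov's inequality, $\mathrm P(W_iR_i\le2C/c)\ge c/2$. So $W_iR_i$ does not tend to infinity in probability.

*Necessity in* (a). Assume $(W_j-a_j)/b_j\xrightarrow{L}G_1$ for some constants $a_j$ and $b_j>0$.

*Step 1: $V(t)\to\infty$.* Suppose not, and take $j=i+1$ in (13). Choose $L$ with $G_1(-L)<c/4$, and put

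$$s=\max(t,a_j-Lb_j),\qquad B=\{K(s)=j-1\},\qquad\varepsilon=c/4.$$

For large $j$, one has $\mathrm P(B)\ge3c/4$. Also $\mathrm P(s<W_j\le s+\varepsilon b_j)\le c/4$, by uniform convergence to $G_1$.

On $B$, and given the past up to time $s$, the variable $W_j-s$ is exponential with rate $\pi(s)$. Thus $Y=1_Be^{-\varepsilon b_j\pi(s)}$ satisfies

$$\mathrm EY^m=\mathrm P(B,\ W_j>s+m\varepsilon b_j),\qquad m\ge1.$$

In particular $\mathrm EY\ge c/2$. By Jensen's inequality,

$$(c/2)^m\le\mathrm EY^m\le\mathrm P\big(W_j>a_j+(m\varepsilon-L)b_j\big)\to1-G_1(m\varepsilon-L).$$

This is false for large $m$. Hence $V(t)\to\infty$, and so $S_1(t)\to\infty$.

*Step 2: $\eta(t)\to0$.* Let $t_j=\Phi^{-1}(j)$ and $\sigma_j^2=V(t_j)$. Define

$$h_j(x)=\frac{\Phi(a_j+xb_j)-j}{\sigma_j}.$$

For fixed $x$, the point $u=a_j+xb_j$ tends to infinity, because $\mathrm P(W_j\le u)\to G_1(x)>0$. By (12) and Step 1, $\Phi(u)-j=(x+o(1))\sqrt{V(u)}$. Since $|V(u)-\sigma_j^2|\le|\Phi(u)-j|$, it follows that $V(u)\sim\sigma_j^2$ and $h_j(x)\to x$.

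The functions $h_j$ are concave, so $h_j'\to1$ locally uniformly. The functions $h_j'$ are convex, so $h_j''\to0$ locally uniformly. Also $|V(a_j+xb_j)-\sigma_j^2|\le\sigma_j|h_j(x)|$. Therefore, uniformly for $|x|\le1$,

$$\eta(a_j+xb_j)=\frac{-h_j''(x)}{h_j'(x)^2}\cdot\frac{\sqrt{V(a_j+xb_j)}}{\sigma_j}\to0.$$

Since $h_j(\pm1)\to\pm1$ and $\sigma_j\to\infty$, the interval $[a_j-b_j,a_j+b_j]$ contains $[t_j,t_{j+1}]$ for large $j$. Hence $\eta(t)\to0$. □

### 5.4. Proof of Proposition 4

The function $S_1$ is bounded if and only if the number of $p_k$ in $(x/2,x]$ is bounded in $x$. For one direction evaluate $S_1$ at $1/x$, and for the other sum over dyadic intervals. Equivalently, there is an integer $D$ with

$$p_{k+D}\le p_k/2\quad\text{for all }k. \tag{14}$$

Under (14), define $\lambda^{(j)}\in\mathscr L_D$ by $\lambda_l^{(j)}=p_{j+l}/p_j$ for $l>-j$, and $\lambda_l^{(j)}=\infty$ for $l\le-j$. The process $K(t/p_j)-j$ has the form (3). Hence, with $N_1$ evaluated at $n=\nu_j$,

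$$(p_jW_j,\ R_j/p_j,\ N_1)\ \text{ has the law of }\ (W^\lambda,R^\lambda,N^\lambda)\ \text{ for }\lambda=\lambda^{(j)}. \tag{15}$$

**Lemma 4.** *If $\mu\to\lambda$ along a sequence in $\mathscr L_D$, then $(W^\mu,R^\mu,N^\mu)\to(W^\lambda,R^\lambda,N^\lambda)$ almost surely.*

*Proof.* Almost surely, the positive finite times $\xi_l,\xi'_l$ of $\lambda$ are distinct. Let $l^*$ be the index with $\xi_{l^*}=W^\lambda$.

For every configuration in $\mathscr L_D$, the times of all letters outside one finite set lie above $2W^\lambda$ when $l>0$, and below $W^\lambda/2$ when $l<0$. The finitely many other times converge in $[0,\infty]$. So, eventually, each time lies on the same side of $\xi_{l^*}$ under $\mu$ as under $\lambda$.

Then $W^\mu=E_{l^*}/\mu_{l^*}\to W^\lambda$ and $N^\mu=N^\lambda$, and the two sets of unseen letters coincide. This set contains only finitely many $l\le0$, each with $\lambda_l<\infty$. Since $\mu_l\le2^{-\lfloor l/D\rfloor}$ for $l\ge0$, dominated convergence gives $R^\mu\to R^\lambda$. □

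If $p_{k+1}/p_k\to q<1$, then (14) holds and $\lambda^{(j)}\to\{q^l\}$. Proposition 4 follows from (15) and Lemma 4. □

### 5.5. Proof of Proposition 5

Let $\lambda\in\mathscr L_D$ have all its entries in $(0,\infty)$. For $i\in\mathbb Z$, let $W_i^\lambda$ be the first time at which $K^\lambda$ reaches $i$. Let $R_i^\lambda$ be the total rate of the letters unseen at that time. Put

$$r_i=\sum_{l>i}\lambda_l,\qquad w_i(t)=\prod_{l\le i}(1-e^{-\lambda_lt})\prod_{l>i}e^{-\lambda_lt}.$$

Thus $w_i(t)$ is the probability that the letters seen by time $t$ are exactly those with $l\le i$. Note that

$$\frac{w_{i+1}(t)}{w_i(t)}=e^{\lambda_{i+1}t}-1\sim\lambda_{i+1}t,\qquad t\downarrow0. \tag{16}$$

The next lemma shows that this one event determines both left tails up to a constant factor. Its upper bound is an exponential tilting argument. See [11] for related estimates on infinite sums of indicators.

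**Lemma 5.** *For $0<t\le(\log2)/\lambda_i$,*

$$w_i(t)\le\mathrm P(W_i^\lambda R_i^\lambda\le r_it)\le\mathrm P(W_i^\lambda\le t)\le e^{4D}w_i(t).$$

*Proof.* On the event defining $w_i(t)$, one has $W_i^\lambda\le t$ and $R_i^\lambda=r_i$. This gives the first inequality.

At time $W_i^\lambda$, the number of unseen letters with $l\le i$ equals the number of seen letters with $l>i$. Since $\lambda$ is non-increasing, $R_i^\lambda\ge r_i$. This gives the second inequality.

For the third, let $\theta_l=e^{\lambda_lt}-1$, so that $\theta_i\le1$. Then

$$\mathrm P(K^\lambda(t)\ge i)\le\mathrm E\,\theta_i^{\,i-K^\lambda(t)}=w_i(t)\prod_{l\le i}\Big(1+\frac{\theta_i}{\theta_l}\Big)\prod_{l>i}\Big(1+\frac{\theta_l}{\theta_i}\Big).$$

The function $(e^x-1)/x$ is increasing. So each fraction above is at most the corresponding ratio of rates, and hence at most $2^{-\lfloor|l-i|/D\rfloor}$. These bounds sum to at most $4D$. □

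**Lemma 6.** *Let $\lambda\in\mathscr L_D$, with entries $0$ and $\infty$ allowed, and let $0<q<1$. If*

$$\sum_l\big(e^{-\lambda_lt}-e^{-\lambda_lt/q}\big)=1\quad\text{for all }t>0, \tag{17}$$

*then $\lambda_l=q^l$ for all $l$.*

*Proof.* The left side of (17) equals $t\int_0^\infty e^{-tx}n(x)\,dx$, where

$$n(x)=\#\{l:\lambda_l\le x<\lambda_l/q\}$$

is bounded and right-continuous on $(0,\infty)$. By uniqueness of Laplace transforms, $n(x)\equiv1$. The non-empty intervals $[\lambda_l,\lambda_l/q)$ therefore partition $(0,\infty)$. Since $\lambda$ is non-increasing and $\lambda_0=1$, the claim follows. □

**Lemma 7.** *Let $F$ be positive and non-decreasing on $(0,\infty)$. If $\rho>0$ and $F(\rho t)\asymp tF(t)$ as $t\downarrow0$, then $\rho<1$ and*

$$\log F(t)\sim-\frac{(\log t)^2}{2\log(1/\rho)}.$$

*In particular, $\rho$ is determined by $F$, and is unchanged if $F$ is rescaled.*

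*Proof.* Monotonicity forces $\rho<1$. Summing $\log F(\rho^{m+1})-\log F(\rho^m)=m\log\rho+\mathcal O(1)$ gives

$$\log F(\rho^m)=\tfrac12m^2\log\rho+\mathcal O(m).$$

Monotonicity extends this to all small $t$. □

For $\lambda_l=q^l$, the variable $W_1^\lambda$ has the law of $W^q/q$. By Lemma 5 and (16), $G_q(qt)\asymp tG_q(t)$. Lemma 7 then proves part (b) of the proposition.

For part (a), let $\tau_n$ be bounded, so that (14) holds. Let $\Lambda\subset\mathscr L_D$ be the non-empty set of limit points of $\lambda^{(j)}$. By (15) and Lemma 4, the two hypotheses of the proposition have the following consequences.

- **(A)** If $W_j$ has a limit type, then all $W^\lambda$, $\lambda\in\Lambda$, are of that type. Their left endpoints are $0$, so their laws differ only by scale.
- **(B)** If $W_jR_j$ converges in law, then all $W^\lambda R^\lambda$, $\lambda\in\Lambda$, have the same law.

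*Case 1: $\liminf p_{k+1}/p_k=0$.* Suppose that the upper limit is positive.

Then $\Lambda$ contains a configuration with $\lambda_{-1}=\infty$ and another with $\lambda_{-1}<\infty$. For the first, $W^\lambda=\min_{l\ge0}\xi_l$ is exponential. For the second, $W^\lambda\le t$ requires $\xi_l\le t$ for at least two indices $l\ge-1$, so $\mathrm P(W^\lambda\le t)=\mathcal O(t^2)$. This contradicts (A).

Likewise, $\Lambda$ contains a configuration with $\lambda_1=0$, for which $R^\lambda=0$. It contains another with $\lambda_1>0$, for which $R^\lambda\ge\lambda_1$. This contradicts (B).

Under either hypothesis, therefore, $p_{k+1}/p_k\to0$.

*Case 2: $\liminf p_{k+1}/p_k>0$.* Every $\lambda\in\Lambda$ now has all its entries in $(0,\infty)$. Fix one. If $\lambda^{(j)}\to\lambda$ along a subsequence, then $\lambda^{(j+i)}$ tends along it to $\mu=\{\lambda_{i+l}/\lambda_i;l\in\mathbb Z\}$. Hence $\mu\in\Lambda$. Moreover, $(\lambda_iW_i^\lambda,R_i^\lambda/\lambda_i)$ has the law of $(W^\mu,R^\mu)$.

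Under (A), let $F$ be the distribution function of $W^\lambda$. There are constants $c_i>0$, with $c_0=1$, such that $\mathrm P(W_i^\lambda\le t)=F(c_it)$. By Lemma 5 and (16),

$$F(c_{i+1}t)\asymp tF(c_it),\qquad t\downarrow0.$$

By Lemma 7, $c_{i+1}/c_i$ equals a number $q\in(0,1)$ that depends neither on $i$ nor on $\lambda\in\Lambda$. Thus

$$\mathrm P(K^\lambda(t)\ge i)=F(q^it)\quad\text{for all }i\in\mathbb Z,$$

and so $K^\lambda(t/q)$ has the law of $K^\lambda(t)+1$. Taking expectations gives (17), and Lemma 6 yields $\lambda_l=q^l$.

Under (B), let $F$ be the common distribution function of the variables $W_i^\lambda R_i^\lambda$. By Lemma 5 and (16),

$$F(r_{i+1}t)\asymp tF(r_it),\qquad t\downarrow0.$$

By Lemma 7, $r_{i+1}/r_i$ equals a number $q\in(0,1)$ that depends neither on $i$ nor on $\lambda$. Since $\lambda_l=r_{l-1}-r_l$ and $\lambda_0=1$, again $\lambda_l=q^l$.

Under either hypothesis, $\Lambda$ consists of the single configuration $\{q^l\}$. By compactness, $p_{j+1}/p_j=\lambda_1^{(j)}\to q$. □

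### 5.6. Proof of Proposition 6

Let $\rho_j=p_{j+1}/p_j\in(0,1]$. Then

$$S_1(1/p_j)\ge e^{-1}+\rho_je^{-\rho_j}.$$

So $\limsup S_1\ge1/e$ always, and equality forces $\rho_j\to0$.

Conversely, let $\rho_j\to0$. For large $t$, choose $j$ with $(p_{j-1}p_j)^{-1/2}\le t<(p_jp_{j+1})^{-1/2}$. Then $tp_{j+1}\le\sqrt{\rho_j}\to0$ and $tp_{j-1}\ge\rho_{j-1}^{-1/2}\to\infty$. By (14), the terms of $S_1(t)$ with $k\ne j$ sum to $o(1)$. The remaining term is at most $1/e$. With Lemma 1(b), this proves the first statement.

For $0<q<1$, Lemma 1(b) shows that the stated condition on the entropic moments is equivalent to

$$\Delta(t):=\Phi(t/q)-\Phi(t)\to1.$$

Under (14), the quantity $\Delta(s/p_j)$ is the left side of (17) with $\lambda=\lambda^{(j)}$ and $t=s$. By dominated convergence, that expression is jointly continuous on $\mathscr L_D\times(0,\infty)$.

Suppose $\Delta(t)\to1$. Since $(1-q)S_1(t/q)\le\Delta(t)$, the function $S_1$ is bounded and (14) holds. Every limit point of $\lambda^{(j)}$ then satisfies (17), and Lemma 6 gives $\rho_j\to q$.

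Conversely, suppose $\rho_j\to q$. For $\lambda_l=q^l$, the sum in (17) telescopes to $1$. Hence $\Delta(s/p_j)\to1$ uniformly for $s\in[1,2/q]$. The intervals $[1/p_j,\,2/(qp_j)]$ cover all large $t$, so $\Delta(t)\to1$. □
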